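# Sharp Mean-Field Limits for Large-Scale Pickup-and-Delivery Problems Beyond Unit Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field methods replace a large pickup-and-delivery problem by a transport problem for distributions. We determine the exact order of the resulting error when vehicles carry several objects. Consider $M$ independent requests with a continuous positive density on a convex region of $\mathbb R^d$. For every capacity $2\le q\le M$, the expected optimal cost exceeds $1/q$ times the unit-capacity mean-field cost by $\Theta(M^{1-1/(2d)}q^{-1/(2d)})$. The limit therefore needs no state for the load of a vehicle, and it is accurate precisely when $q=o(M^{1/(2d-1)})$.

This exponent is the first of infinitely many. For fixed $q$, the least distance wasted on detours and empty seats in serving a fraction $p$ of the requests grows as a power of $M$. The exponent is a step function of $p$, with explicit values and with steps located by a linear program. For two seats and uniform planar demand, the waste has order $M^{3/4}$ for $p>3/4$ and order $M^{9/13}$ for $1/2<p<3/4$. The exponent falls to $3/5$ in infinitely many steps as $p\to0$.

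## 1 Introduction

Large pickup-and-delivery problems arise in ride pooling, courier services and freight logistics. These vehicle routing problems (VRPs) are NP-hard, which motivates replacing the individual requests by their distribution. Cui et al. (2025) develop this idea through mean-field control. On a finite state space and at unit capacity, they prove an error of order $1/\sqrt N$ for $N$ vehicles. They treat continuous locations by clustering.

Most applications depend on sharing vehicles, and Cui et al. identify unit capacity as a main limitation. Their proposed extension records the destinations of the objects on board, so its size is exponential in the capacity. We ask whether this additional state is needed, how far a finite problem lies from its limit, and what determines that distance.

### 1.1 Contribution

We answer these questions for Euclidean demand, with no cap on the number of missions per vehicle. The difficulty is that pooled requests need not resemble each other. A vehicle can drive almost straight while one seat serves a long request and another serves several short ones. Such arrangements can be polynomially more efficient than grouping similar requests, so a lower bound has to account for all of them.

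Our contributions are the following: (i) We find the mean-field gap up to constant factors, uniformly over all capacities $2\le q\le M$; (ii) We deduce the exact range of capacities in which the mean-field limit is valid; (iii) For every bounded density and fixed capacity, we find the order of the optimal waste at all but countably many service levels, which reveals an infinite staircase of exponents; (iv) We give a polynomial-time algorithm attaining the rate in (i), and compute the first steps of the staircase for uniform demand.

### 1.2 Related Work

**VRP.** Probabilistic analysis of routing goes back to Beardwood et al. (1959), and to Haimovich & Rinnooy Kan (1985) for capacitated delivery from a depot. For worst-case approximation with paired endpoints, see Charikar & Raghavachari (1998) and Zhao & Xiao (2026).

**Pickup-and-delivery problems.** Stein (1978) studies random requests with unlimited capacity. At unit capacity, Treleaven et al. (2013) identify the Wasserstein term in the cost and obtain asymptotically optimal tours by matching and splicing.

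Closest to our setting is Olsen (2016), who groups requests that are close as points of $\mathbb R^{2d}$. He proves asymptotic optimality of the loaded distance for $q=o(M^{1/(2d)})$, and gives partial results for the total distance. Our algorithm refines these two constructions and reaches $q=o(M^{1/(2d-1)})$, the full range in which the mean-field value is correct. Gupta et al. (2010) prove a planar preemption gap by a counting argument of the kind used in Lemma A.7. To our knowledge, the matching lower bound on the mean-field gap and the staircase are new.

**Ride pooling and hypergraph matching.** Santi et al. (2014) and Tachet et al. (2017) measure and model the fraction of trips that can be shared. Our second theorem describes a static version of this question at high demand. Its upper bound uses Kahn's (1996) form of the Frankl–Rödl–Pippenger theorem. The parameter $\rho$ below is a reparametrization of the 2-density from random graph theory (Janson et al., 2000).

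## 2 Mathematical Framework

This section introduces the finite problem and two limiting problems. All proofs are in the Appendix.

*Notation: $|\cdot|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$, and $W_1$ is the Wasserstein distance between measures of equal mass. Constants $c,C>0$ may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$ for all large $M$.*

### 2.1 Capacitated VRP with Pickup and Delivery

Let $d\ge2$, and let $\mathcal X\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter at most one. The requests $z_i=(s_i,t_i)$, $i\in[M]$, are independent with law $\nu$. We assume throughout that $\nu$ has a bounded density $f$ on $\mathcal X^2$. The source $s_i$ and destination $t_i$ may be dependent and may have different laws.

A *trip* is a polygonal path in $\mathcal X$ along which one vehicle serves some requests. The vehicle starts and ends empty, carries at most $q$ objects at a time, and keeps each object on board from its source to its destination.

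A fleet consists of any number $N\ge1$ of vehicles with arbitrary depots in $\mathcal X$. We write $\mathrm{OPT}$ for the least total length of closed trips from these depots that serve all requests.

The *waste* of a trip is
$$q\cdot\text{length}-\sum_{i\text{ served}}|t_i-s_i|.\tag{1}$$
It equals the sum of all detours and all distances travelled by empty seats. For $0<p\le1$, let $\Delta_M(p)$ be the least total waste of any number of trips, with free endpoints, that serve at least $pM$ requests, each once. This measures the cost of pooling separately from the cost of repositioning vehicles.

### 2.2 Mean-Field VRP

For a finite measure $\lambda$ on $\mathcal X^2$ with marginals $\lambda^s,\lambda^t$, define
$$J(\lambda)=\int|t-s|\,d\lambda+W_1(\lambda^s,\lambda^t)=\max_{\operatorname{Lip}\varphi\le1}\int\big(|t-s|+\varphi(s)-\varphi(t)\big)\,d\lambda.\tag{2}$$
The second equality is Kantorovich duality. The two terms of $J$ are the loaded and the empty travel of a unit-capacity fleet. The *mean-field cost* at capacity $q$ is $MJ(\nu)/q$. We write $\nu^M=\sum_i\delta_{z_i}$.

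### 2.3 Mean-Field Packing of Runs

Fix $q\ge2$. A *type* is a directed multigraph $H$ made of $q$ internally disjoint paths from a common first vertex to a common last vertex. We call the paths *lanes*, and denote their numbers of edges by $1\le k_1\le\dots\le k_q$.

A *run* of type $H$ is a map $y:V(H)\to\mathbb R^d$ under which every lane moves monotonically along the segment from the first point to the last. Reading lanes as seats and edges as requests, a run is a trip with zero waste. Set
$$\rho(H)=\max_{2\le m\le q}\frac{m-1}{k_1+\dots+k_m-1},\qquad \alpha(H)=\frac{2}{3d-1+(d+1)\rho(H)}.\tag{3}$$
The proofs show that $M^{-\alpha(H)}$ is the waste per trip at which linearly many disjoint approximate runs of type $H$ can first appear.

The values of $\alpha(H)$ form an increasing sequence
$$\alpha_1=\frac1{2d}<\alpha_2=\frac4{7d-1}<\alpha_3<\cdots,\qquad \alpha_j\to\frac2{3d-1}.$$
We have $\alpha(H)\ge\alpha_2$ exactly when at most one lane consists of a single edge.

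For a finite measure $\pi$ on runs of type $H$, let $\pi^\flat$ be the sum, over edges $a$, of the image of $\pi$ under $y\mapsto(y_{\mathrm{tail}(a)},y_{\mathrm{head}(a)})$. This is the demand that $\pi$ serves. Define the linear program
$$p_j=\sup\Big\{\sum_H\pi_H^\flat(\mathcal X^2)\ :\ \sum_H\pi_H^\flat\le\nu\Big\},\tag{4}$$
where the sums range over finitely many types with $\alpha(H)\ge\alpha_j$. Then $1=p_1\ge p_2\ge\cdots$.

### 2.4 Theoretical Guarantees

**Theorem 2.1** (Sharp Mean-Field Gap). *Let $f$ be continuous and positive on $\mathcal X^2$. There are $c,C,M_0$, depending only on $\nu$, such that for all $M\ge M_0$, all $2\le q\le M$ and every fleet,*
$$c\,M^{1-\frac1{2d}}q^{-\frac1{2d}}\ \le\ \mathbb E[\mathrm{OPT}]-\frac MqJ(\nu)\ \le\ C\,M^{1-\frac1{2d}}q^{-\frac1{2d}}.$$

The relative error thus has order $(q^{2d-1}/M)^{1/(2d)}$, which gives the following.

**Corollary 2.2** (Capacity Threshold). *Under the same assumptions, $\mathbb E[\mathrm{OPT}]\sim MJ(\nu)/q$ if and only if $q=o(M^{1/(2d-1)})$.*

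In the plane, the threshold is $M^{1/3}$. The planar gap is $O(\sqrt M\log M)$ at unit capacity (Appendix A.1), and a second seat raises it to order $M^{3/4}$. Only part of the demand is responsible for this loss, as the next theorem shows.

**Theorem 2.3** (Staircase of Exponents). *Fix $q\ge2$ and any bounded density $f$.*

1. *If $p_{j+1}<p<p_j$, then $\mathbb E[\Delta_M(p)]\asymp M^{1-\alpha_j}$.*
2. *We have $p_j\to0$, so part 1 covers all but countably many $p\in(0,1)$.*
3. *If $f$ is continuous and positive, then $p_2<1$ and $p_j>0$ for every $j$. Hence infinitely many different exponents occur.*

For the lower bounds, we show that routes with little waste split into nearly straight legs, with all seats changing occupants at both ends. These legs converge to a feasible solution of (4). Types with small $\alpha(H)$ are too rare to contribute to it. For the upper bound in Theorem 2.3, we round a solution of (4) to a matching in a random hypergraph.

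### 2.5 Generality and Limitations

**Generality.** The lower bounds apply to every routing method, including learned policies. They allow arbitrary interleaving of pickups and deliveries, and they require no regularity of the optimal potential in (2).

**Limitations.** We omit the cap on missions per vehicle used by Cui et al. (2025), as well as time windows. We determine orders of growth but not limiting constants, and the lower-bound constants are not explicit. The critical service levels $p=p_j$ remain open in general.

## 3 Mean-Field Vehicle Routing Algorithm

The upper bound in Theorem 2.1 is attained by clustering requests jointly by both endpoints. We use a space-filling curve, as Platzman & Bartholdi (1989) do for the traveling salesman problem. We also use that $n$ points in a set of diameter $\delta$ in $\mathbb R^d$ have an efficiently computable tour of length at most $C_d\,\delta n^{1-1/d}$ (Few, 1955).

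---

**Algorithm 1** Batch and Rebalance

1. Sort the requests along a Hilbert curve in $\mathbb R^{2d}$ and cut the list into batches of $q$. The last batch may be smaller.
2. For each batch, form a trip that follows a short tour through its sources and then one through its destinations.
3. Compute a minimum-cost assignment from the ends of the trips to their starts. This joins the trips into circuits.
4. Follow a short tour through one depot and all trip starts, and traverse each circuit when it is first met.

---

**Theorem 3.1.** *For every instance and $1\le q\le M$, Algorithm 1 runs in polynomial time, and its cost $\mathrm{ALG}$ satisfies*
$$\frac{J(\nu^M)}q\le\mathrm{OPT}\le\mathrm{ALG}\le\frac{J(\nu^M)}q+C_d\,M^{1-\frac1{2d}}q^{-\frac1{2d}}.$$

The only optimization step is an assignment problem of size $\lceil M/q\rceil$, which shrinks as the capacity grows.

## 4 Worked Example

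We now consider uniform demand, as in the "uniform" dataset of Cui et al. (2025).

**Proposition 4.1.** *Let $q=2$ and let $\nu$ be uniform on $\mathcal X^2$. Then $\alpha_j=2j/((3d-1)j+d+1)$ and*
$$p_j\le2^{-d}\,\frac{j+1}{j-1}\qquad(j\ge2),$$
*with equality for $j=2,3$.*

Table 1 shows the consequences in the plane. They do not depend on the shape of $\mathcal X$.

Table 1: Optimal waste for two seats and uniform planar demand.

| Fraction served | Order of $\mathbb E[\Delta_M(p)]$ | Requests per run in the construction |
|---|---|---|
| $3/4<p\le1$ | $M^{3/4}$ | 2 |
| $1/2<p<3/4$ | $M^{9/13}$ | 3 |
| $5/12<p<1/2$ | $M^{2/3}$ | 4 |
| $p\downarrow0$ | exponent decreases to $3/5$ in infinitely many steps | unbounded |

## 5 Discussion and Conclusion

Below the capacity threshold, capacity enters the mean-field limit only through the factor $1/q$. The combinatorics of sharing appears in the correction term. With continuous positive demand and full service, batching similar requests attains the optimal order. At lower service levels, changing occupants along nearly straight routes gains a polynomial factor, and (4) determines how much demand can benefit. It would be interesting to find the limiting constants and the corresponding exponents for requests that arrive over time.

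# A Proofs

Parametrize each trip by arc length, $\gamma:[0,T]\to\mathcal X$, and call the parameter *time*. Give each object a free seat when it is collected. Request $i$ then has a *ride* $[a_i,b_i]$, a direction $u_i=(t_i-s_i)/|t_i-s_i|$, and a *detour* $D_i=b_i-a_i-|t_i-s_i|$.

The remaining time on each seat consists of *gaps* before, between and after its rides. Gaps may have length zero, and an unused seat has the single gap $[0,T]$.

For a 1-Lipschitz $\varphi:\mathbb R^d\to\mathbb R$, the *cost* of a gap is the increment of $\tau-\varphi(\gamma(\tau))$ over it. Likewise, $D_i$ is the increment of $\tau-u_i\cdot\gamma(\tau)$ over the ride. Both functions are nondecreasing, so the cost and the detour also bound the increments over subintervals.

Let $\Delta_\varphi\ge0$ be the sum of all detours and gap costs. For $\varphi=0$ this is the waste. For closed trips, telescoping $\varphi$ along each seat gives
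$$\Delta_\varphi=q\cdot\text{length}-\sum_i\big(|t_i-s_i|+\varphi(s_i)-\varphi(t_i)\big).\tag{5}$$

Both bounds in Theorem 2.3 involve the exponent
$$\beta(e,v)=d(2e-v)+\tfrac{d-1}2(v-2)=\tfrac{3d-1}2(e-1)+\tfrac{d+1}2(e-v+1).$$
Every set of $e\ge2$ edges of a type $H$, spanning $v$ vertices, satisfies
$$\beta(e,v)\le(e-1)/\alpha(H).\tag{6}$$
Indeed, if the set contains exactly $m\ge2$ complete lanes, then $e-v+1\le m-1\le\rho(H)(e-1)$. Otherwise it is a forest, and $e-v+1\le0$. Equality holds in (6) for the union of the lanes attaining the maximum in (3).

## A.1 Batching and Rebalancing

**Lemma A.1.** *If $G$ trips serve all requests with total waste $\Delta$, then steps 3 and 4 of Algorithm 1 give a solution of length at most $(J(\nu^M)+2\Delta)/q+CG^{1-1/d}$.*

*Proof.* Let trip $n$ lead from $o_n$ to $o_n'$. By duality, the assignment costs $\sum_n(\varphi(o_n)-\varphi(o'_n))$ for some 1-Lipschitz $\varphi$. The gaps have total length at most $\Delta$. Telescoping along all seats therefore gives
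$$q\sum_n\big(\varphi(o_n)-\varphi(o'_n)\big)\le\sum_i\big(\varphi(s_i)-\varphi(t_i)\big)+\Delta.$$
The trips have total length $(\sum_i|t_i-s_i|+\Delta)/q$, and the connecting tour has length at most $CG^{1-1/d}$. Add these terms and use (2). $\square$

*Proof of Theorem 3.1.* The lower bound follows from (2) and (5).

The Hilbert curve is Hölder continuous with exponent $1/(2d)$. The $G=\lceil M/q\rceil$ batches occupy parameter intervals of total length at most one. By concavity, their diameters $\delta_n$ satisfy $\sum_n\delta_n\le CG^{1-1/(2d)}$.

The trip of batch $n$ has length at most $|t_i-s_i|+C\delta_nq^{1-1/d}$ for each member $i$. Its waste is thus at most $C\delta_nq^{2-1/d}$, plus $q$ if the batch is incomplete. Summing gives $\Delta/q\le CM^{1-1/(2d)}q^{-1/(2d)}$, and Lemma A.1 applies. $\square$

The empirical law of $M$ independent points of $\mathcal X$ has expected $W_1$ distance at most $CM^{-1/d}\log(1+M)$ from their common law (Fournier & Guillin, 2015). Hence
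$$\mathbb E J(\nu^M)\le MJ(\nu)+CM^{1-1/d}\log(1+M).$$
With Theorem 3.1, this proves the upper bound in Theorem 2.1. For $q=1$, single-request trips have no waste, so Lemma A.1 gives a gap of $O(M^{1-1/d}\log M)$.

## A.2 Structure of Routes with Little Waste

Fix $\varphi$. Consider a sequence $M\to\infty$, along which $q$ may vary, and random families of trips such that
$$\mathbb E\Delta_\varphi=o(M\xi),\qquad\text{where }\xi=\xi_M>0\text{ is bounded.}\tag{7}$$
Choose $\eta\to0$ with $\mathbb E\Delta_\varphi\le\eta^6M\xi$, and put
$$r=\eta^3\xi,\qquad\omega=\eta^2r/100.$$
Then $r=o(\xi)$, $r\le\eta^2/10$ for large $M$, and $\mathbb E\Delta_\varphi=o(\omega M)$.

Countably many nonnegative quantities that vanish in expectation also vanish almost surely along a common subsequence. We pass to such subsequences without comment. We then argue for one realization, for which also $\nu^M/M\to\nu$ weakly.

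**Good requests.** A request $(s,t)$ with direction $u$ is *regular* if $|t-s|\ge\eta$ and
$$|\varphi(y)-\varphi(x)+u\cdot(y-x)|\le(2-\eta)|y-x|\qquad\text{for }x\in\{s,t\},\ y\in\mathcal X.\tag{8}$$
Almost every request is regular for small enough $\eta$. Indeed, by Rademacher's and Fubini's theorems, $\varphi$ is almost surely differentiable at both endpoints, with gradient different from $u$. Divide the left side of (8) by $|y-x|$. As $y\to x$, the upper limit of this ratio is at most $|\nabla\varphi(x)+u|<2$. If the ratio equalled 2 at some $y\ne x$, then $\varphi$ would have slope one in direction $u$ on the segment $xy$, forcing $\nabla\varphi(x)=u$. Compactness proves the claim.

A gap is *expensive* if its cost exceeds $\omega$. A served request is *good* if it is regular, has detour at most $\omega$, and is adjacent to no expensive gap. Other served requests are *bad*.

There are $o(M)$ bad rides and expensive gaps. Their total length is also $o(M)$, since each has length at most one plus its detour or cost.

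**Corners.** A time $\tau$ is a *corner* if $\tau\le r$, or $\tau\ge T-r$, or
$$|\gamma(\tau+r)-\gamma(\tau-r)|\le2r-2\omega.$$
The remaining times form open intervals, called *legs*. The *core* of a good request is the interval $(a_i+r,b_i-r)$. It contains no corner because $D_i\le\omega$, so it lies in one leg.

**Lemma A.2** (Corners). *Suppose $i$ is good and $b_i$ is not a corner. Then $i$ has a successor $i'$ on its seat with $a_{i'}-b_i<r$. If $i'$ is good, then $|u_i+u_{i'}|>2-\eta$. The symmetric statement holds at $a_i$.*

*Proof.* We have $b_i+r<T$. Let $\sigma$ be the minimum of $r$ and the length of the next gap. By (8) and the bound on the gap cost,
$$u_i\cdot(\gamma(b_i+\sigma)-\gamma(b_i))\le(2-\eta)\sigma-(\sigma-\omega)=(1-\eta)\sigma+\omega.$$
If $\sigma<r$, a successor $i'$ exists. Suppose the conclusion fails. Then either $\sigma=r$, or $i'$ is good and $|u_i+u_{i'}|\le2-\eta$.

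In the second case, the displacement over the next $r-\sigma$ time units has component at least $r-\sigma-\omega$ along $u_{i'}$. Its component along $u_i$ is therefore at most $(1-\eta)(r-\sigma)+\omega$.

Put $A=\gamma(b_i)-\gamma(b_i-r)$ and $B=\gamma(b_i+r)-\gamma(b_i)$. In both cases $u_i\cdot B\le(1-\eta)r+2\omega$, while $u_i\cdot A\ge r-\omega$. By the parallelogram law,
$$|A+B|^2\le4r^2-(\eta r-3\omega)^2\le(2r-2\omega)^2.$$
So $b_i$ is a corner, a contradiction. Reversing time and the sign of $\varphi$ gives the statement at $a_i$. $\square$

Consecutive good requests $i,i'$ on a seat are *linked* if $a_{i'}-b_i<r$ and $|u_i+u_{i'}|>2-\eta$. In that case $|u_i-u_{i'}|\le2\sqrt\eta$.

A *chain* is a maximal sequence of linked good requests, possibly a single one. It is *free* if it begins and ends at corners. By Lemma A.2, every other chain is adjacent to a bad request, so only $o(M)$ chains are not free.

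Put $\zeta_L=\nu(|t-s|\le4/L)$, which tends to zero as $L\to\infty$.

**Lemma A.3** (Short Chains). *For fixed $L$, at most $(2\zeta_L+o(1))M$ requests lie in chains with at least $L$ members.*

*Proof.* Cut such a chain into blocks of between $L$ and $2L$ consecutive requests. Within a block, the directions differ by $o(1)$ and the gaps have total length $o(1)$. Since $\mathcal X$ has diameter at most one, the request lengths in a block sum to at most 2. At least half of them are therefore at most $4/L$. $\square$

A leg is *clean* if it contains a core and meets no bad ride and no expensive gap.

**Lemma A.4** (Clean Legs). *Let $(\tau_0,\tau_1)$ be a clean leg. On every seat, the requests with core in the leg form a nonempty linked sequence. Its first pickup time is within $2r$ of $\tau_0$, and its last delivery time is within $2r$ of $\tau_1$.*

*Proof.* Let the core of $i$ lie in the leg. Any ride meeting $(a_i+2r,b_i-2r)$ is good, and its core meets the leg. So a seat with no core in the leg is empty throughout this interval. By (8), the corresponding gap costs at least
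$$|t_i-s_i|-\varphi(t_i)+\varphi(s_i)-8r\ge\eta^2-8r>\omega,$$
which is impossible.

On a given seat, the requests with core in the leg are consecutive, and they are linked by Lemma A.2. Let $i'$ be the first. Then $a_{i'}\ge\tau_0-r$. If $a_{i'}>\tau_0+2r$, Lemma A.2 gives a predecessor delivered after $\tau_0+r$. That predecessor is good and its core meets the leg, a contradiction. The other end is symmetric. $\square$

Each clean leg therefore has a type, whose lanes are these $q$ sequences.

## A.3 Passage to the Packing Problem

**Proposition A.5.** *Fix $q\ge2$, and suppose (7) holds with $\xi=M^{-\alpha_j}$. Then, almost surely along a subsequence, the trips serve at most $(p_{j+1}+o(1))M$ requests.*

*Proof.* Fix $L$.

**Step 1: most requests lie in small clean legs.** Discard the bad requests, the requests of length at most $4/L$, the chains with at least $L$ members, and the remaining chains that are not free. This removes at most $(3\zeta_L+o(1))M$ requests.

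A leg containing a core from a free chain lies within the time span of that chain. It therefore contains cores from at most one free chain per seat. So each leg holds at most $qL$ remaining requests, and it has length at least $1/L$ if it holds any.

An interval of length $\ell$ meets at most $L\ell+2$ legs of length at least $1/L$. Hence only $o(M)$ of these legs are not clean, and they hold $o(M)$ remaining requests.

By Lemma A.3, clean legs whose longest lane has at least $L$ edges hold at most $(2q\zeta_L+o(1))M$ requests. In total, all but $((2q+3)\zeta_L+o(1))M$ served requests lie in clean legs whose lanes have fewer than $L$ edges.

**Step 2: types with $\alpha(H)\le\alpha_j$ are rare.** Consider a clean leg of type $H$. Give the first and last vertices the times $\tau_0$ and $\tau_1$, and give each interior vertex the delivery time of its incoming edge. Every pickup and delivery occurs within time $2r$ of its vertex.

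Keep only the $m\ge2$ lanes attaining the maximum in (3), with $e$ edges and $v$ vertices. Order these vertices by time. Among any three consecutive ones, the middle vertex is interior to one lane, and a single edge of another lane spans all three. That edge has detour at most $\omega$.

Choose one request endpoint at each vertex, obtaining $x_1,\dots,x_v$. By the preceding paragraph,
$$|x_n-x_{n-1}|+|x_{n+1}-x_n|-|x_{n+1}-x_{n-1}|\le Cr\qquad(1<n<v).\tag{9}$$
Each of the other $2e-v$ endpoints lies within $4r$ of its chosen point.

Write $x_{n+1}-x_n=\ell_n\theta_n$ with $\ell_n\le1$ and $|\theta_n|=1$. Then (9) gives
$$\ell_{n-1}\ell_n|\theta_n-\theta_{n-1}|^2=(\ell_{n-1}+\ell_n)^2-|x_{n+1}-x_{n-1}|^2\le Cr.$$
In polar coordinates, the volume of the admissible tuples $(x_1,\dots,x_v)$ is thus at most
$$C\int_{[0,1]^{v-1}}\prod_{n=1}^{v-1}\ell_n^{d-1}\prod_{n=2}^{v-1}\Big(\frac r{\ell_{n-1}\ell_n}\Big)^{\frac{d-1}2}d\ell\le Cr^{\frac{(d-1)(v-2)}2},$$
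because each $\ell_n$ appears in at most two denominators. The other endpoints contribute a factor $Cr^{d(2e-v)}$.

Since $f$ is bounded and equality holds in (6), the expected number of clean legs of type $H$ is at most
$$CM^er^{\beta(e,v)}=CM\big(Mr^{1/\alpha(H)}\big)^{e-1}.$$
As $r=o(M^{-\alpha_j})$, this is $o(M)$ whenever $\alpha(H)\le\alpha_j$.

**Step 3: the limit.** Finitely many types remain, all with $\alpha(H)\ge\alpha_{j+1}$. For each of them, put mass $1/M$ on the vector of vertex positions of every clean leg of that type. Let $(\pi_H)$ be any subsequential weak limit.

Along each lane, the directions differ by $o(1)$, and the endpoints are within $2r$ of the vertex positions. So $\pi_H$ is supported on runs. Each request belongs to at most one leg, so $\sum_H\pi_H^\flat\le\nu$. By (4), these legs hold at most $(p_{j+1}+o(1))M$ requests. Letting $L\to\infty$ completes the proof. $\square$

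## A.4 The Packing Values

The line through a request meets $\mathcal X$ in a *chord*. Call the request *central* if the midpoint of this chord lies strictly between its endpoints. A lane contains at most one central request.

By the Blaschke–Petkantschin formula, Lebesgue measure on pairs, conditioned on their line, has density proportional to $|t-s|^{d-1}$ along that line. Under this density, the pairs within one half of a chord have share $2^{-(d+1)}$. The noncentral requests therefore have share $2^{-d}$ on every chord.

**Lemma A.6.** *Parts 2 and 3 of Theorem 2.3 hold.*

*Proof.* For any $L$ and all large $j$, types with $\alpha(H)\ge\alpha_j$ have at least $L$ edges. The edges of a run in $\mathcal X$ have total length at most $q$, so at least half of them have length at most $2q/L$. Thus $p_j\le2\nu(|t-s|\le2q/L)$ for large $j$, and $p_j\to0$.

Now let $f$ be continuous and positive. Given $H$, draw the first and last points independently and uniformly from $\mathcal X$, and space each lane evenly between them. Each edge is an invertible linear image of these two points, so it has a bounded density. A small multiple of this measure is feasible in (4). Hence $p_j>0$.

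Lines that cut $\mathcal X$ close to an exposed point have arbitrarily short chords, and chord length is continuous on lines meeting the interior. So there is a nonempty open set $U$ of such lines on each of whose chords $f$ varies by a factor of at most $1.1$. Let $\nu(U)>0$ denote the mass of requests on these lines. The noncentral ones have mass at most $1.1\cdot2^{-d}\nu(U)\le0.275\,\nu(U)$.

A run with $\alpha(H)\ge\alpha_2$ has at least $2q-1$ edges, of which at most $q$ are central. So at least a third of its edges are noncentral. Such runs serve mass at most $0.825\,\nu(U)$ on the lines of $U$, and $p_2<1$. $\square$

*Proof of Proposition 4.1.* For $q=2$, a type with $k$ edges has $\rho=1/(k-1)$. This gives the formula for $\alpha_j$, and shows that $\alpha(H)\ge\alpha_j$ exactly when $k\ge j+1$. At least $k-2$ edges are noncentral, which gives the upper bound on $p_j$.

For equality, rescale each oriented chord to $[-1,1]$. Up to a factor, its requests have density $(t-s)^{d-1}$ on $s<t$. For each request with $s<t<0$, draw $b\in(0,1)$ with density $d\,b^{d-1}$, and form the run with lanes $s\to t\to b$ and $s\to b$. This uses the central request $(-y,b)$ with density
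$$\big((1-y)^d+y^d\big)b^{d-1}\le b^{d-1}.$$
The mirror construction for $0<s<t$ uses it with density at most $y^{d-1}$. Since $b^{d-1}+y^{d-1}\le(b+y)^{d-1}$, the packing is feasible. It serves mass $3\cdot2^{-d}$.

Taking instead two copies of the two-edge lane, with half the weight, gives four-edge runs that serve mass $2\cdot2^{-d}$. $\square$

## A.5 The Lower Bound at Every Capacity

An *$(n,\ell)$-bundle* is a set of $n$ requests whose sources lie on one curve of length at most $\ell$, and whose destinations lie on another.

**Lemma A.7.** *For $n\ge2$, the expected number of $(n,\ell)$-bundles is at most*
$$\frac Mn\Big(\frac{CM\ell^{2d}}{n^{2d-1}}\Big)^{n-1}.$$

*Proof.* The tuples with $x_1\in\mathcal X$ and $\sum_m|x_{m+1}-x_m|\le\ell$ have volume at most
$$C\exp(n)\Big(\int_{\mathbb R^d}\exp(-n|y|/\ell)\,dy\Big)^{n-1}\le(C\ell^d/n^d)^{n-1}.$$
There are $n!\le n^{n-1}$ orders for the sources, and as many for the destinations. A given set of $n$ requests is therefore a bundle with probability at most $(C\ell^d/n^{d-1})^{2(n-1)}$. Multiply by $\binom Mn\le\frac Mn(CM/n)^{n-1}$. $\square$

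*Proof of the lower bound in Theorem 2.1.* Let $\varphi$ attain (2) for $\nu$, and put $\xi=(q^{2d-1}/M)^{1/(2d)}$. By (5), optimal solutions satisfy
$$\mathbb E\Delta_\varphi=q\,\mathbb E[\mathrm{OPT}]-MJ(\nu).$$
If the bound fails, there is a sequence of sizes $M\to\infty$, capacities and fleets with $\mathbb E\Delta_\varphi=o(M\xi)$. After passing to a subsequence, one of three cases holds.

**Case 1: $q$ is constant.** Then $\xi\asymp M^{-\alpha_1}$. All requests are served, so Proposition A.5 gives $p_2=1$. This contradicts Lemma A.6.

**Case 2: $q\to\infty$ and $\xi$ is bounded.** Appendix A.2 applies. Let $p^*<1$ be the value of $p_2$ at capacity two.

As in Step 3 above, the chains with between 2 and $L-1$ members converge to measures on monotone lanes whose total demand is at most $\nu$. Duplicating each lane and halving its weight gives a feasible packing for $p^*$. So these chains contain at most $(p^*+o(1))M$ requests.

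Take $L$ large and apply Lemma A.3. Then at least $c_0M$ requests form free chains with one member, where $c_0=(1-p^*)/2$. If such a request has its core in the leg $(\tau_0,\tau_1)$, then
$$a_i\in[\tau_0-r,\tau_0],\qquad b_i\in[\tau_1,\tau_1+r].$$
Any $n$ of these requests in one leg thus form an $(n,r)$-bundle.

Fix $\delta>0$ with $\nu(|t-s|\le2\delta)<c_0/2$. At least $c_0M/2$ of these requests lie in legs of length at least $\delta$. By (5), $\mathrm{OPT}\le3M/q$, so there are at most $3M/(q\delta)$ such legs.

Put $n=\lfloor c_0\delta q/12\rfloor$ and split these requests, within each leg, into groups of $n$. At most $c_0M/4$ requests are left over, so there are at least $c_0M/(4n)$ bundles. But $n\asymp q$ and $r=o(\xi)$, so Lemma A.7 allows only $o(M/n)$.

**Case 3: $\xi\to\infty$.** Now $q\to\infty$ and $q\,\mathbb E[\mathrm{OPT}]=o(M\xi)$. Choose $\ell=o(\xi)$ with $\mathbb E[\mathrm{OPT}]=o(\ell M/q)$. The rides have total length at most $q\,\mathrm{OPT}$, so only $o(M)$ are longer than $\ell$.

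Fix $\delta>0$ with $\nu(|t-s|>\delta)>3/4$. Join all tours of length at least $\delta$ into one curve of length at most $(1+1/\delta)\mathrm{OPT}$. Cut this curve into $o(M/q)+1$ consecutive pieces of length $\ell$, the last possibly shorter.

Requests collected in the same piece, with rides of length at most $\ell$, are delivered in that piece or the next. Split them into groups of $n=\lfloor q/4\rfloor$. At most $M/4+o(M)$ are left over, so there are at least $M/(3n)$ bundles with parameters $(n,2\ell)$. Again Lemma A.7 allows only $o(M/n)$. $\square$

## A.6 Rounding a Mean-Field Packing

We use the following theorem of Kahn (1996). *For every $k$ and $\delta>0$ there is $\kappa>0$ with this property. Suppose the edges of a $k$-uniform hypergraph carry nonnegative weights, with total weight at most 1 at each vertex and at most $\kappa$ at each pair of vertices. Then there is a matching whose size is at least $1-\delta$ times the total weight.*

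**Lemma A.8** (Rounding). *Let $H$ have $k$ edges, and suppose $\nu=\pi^\flat$ for a measure $\pi$ on runs of type $H$. For every $\zeta>0$ there is $C$ such that the following holds for large $M$, with probability at least $1-\exp(-M/C)$. At least $(1-\zeta)M$ requests can be partitioned into trips with $k$ requests and waste at most $CM^{-\alpha(H)}$ each.*

*Proof.* Fix a small $\delta>0$ and put $\varepsilon=KM^{-\alpha(H)}$. The constant $K\ge1$ is chosen in Step 4, and constants before that choice do not depend on it.

**Step 1: smoothing.** Describe a run by its first point, its last point, and the relative positions of its interior vertices on the segment between them. We construct a measure $\pi'$ on runs with three properties:

- It has bounded density and compact support in these coordinates.
- On its support, the distances between vertices are bounded below.
- The density of $\pi'^\flat$ is within $\delta$ of $f$ in $L^1$.

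First discard the runs having an edge shorter than a small $h_0$. Let $h<h_0/4$, and slide every vertex along the line of its run by an independent uniform amount in $[-h,h]$. This preserves the order on each lane. Then apply $x\mapsto x+Bx+b$, where the entries of $B$ and $b$ are independent and uniform in $[-h,h]$.

The slides give the relative positions a bounded density. The affine map preserves them, and gives the first and last points a bounded conditional density.

For each value of the noise, an edge $(s,t)$ with direction $u$ is mapped to $(s+\sigma u,t+\sigma'u)$ and then moved affinely. On bounded sets away from the diagonal, these maps tend uniformly to the identity in $C^1$ as $h\to0$. The edge densities therefore converge in $L^1$. Choose $h$ small, and finally discard a small mass of runs with two nearly coincident vertices. This gives $\pi'$.

**Step 2: noise at two scales.** Starting from $\pi'$, move every vertex independently and uniformly within a ball of radius $\sqrt\varepsilon$. Then move each of the $2k$ edge endpoints independently and uniformly within a ball of radius $\varepsilon$. Let $g$ be the density of the resulting measure on $k$-tuples of requests.

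Each such tuple admits a trip with waste at most $C\varepsilon$. To see this, visit the vertices in their order along the original line, delivering before collecting, and let $u$ be the direction of that line. A step between vertices has longitudinal component bounded below and transverse component $O(\sqrt\varepsilon)$. Its length therefore exceeds its component along $u$ by $O(\varepsilon)$. So the trip length equals the total displacement along $u$, up to $O(\varepsilon)$. On each lane, the request lengths sum to at least this displacement minus $O(\varepsilon)$. The claim follows from (1).

Let $A$ be a set of $e\ge2$ edges spanning $v$ vertices, and let $g_A$ be the corresponding marginal of $g$. Then
$$\|g_A\|_\infty\le C\varepsilon^{-\beta(e,v)}.\tag{10}$$
Indeed, confining these $v$ vertices to prescribed balls of radius $\sqrt\varepsilon$ leaves $\pi'$-measure at most $C\varepsilon^{d+(v-2)/2}$. Two of the vertices determine the line and contribute $C\varepsilon^d$, and each further relative position is confined to an interval of length $C\sqrt\varepsilon$. After the first noise, the joint density of the vertices is thus at most $C\varepsilon^{-(d-1)(v-2)/2}$. The second noise has density at most $C\varepsilon^{-2de}$, and given its outcome, each vertex lies in a ball of radius $\varepsilon$. This contributes the factor $C\varepsilon^{-d(2e-v)}$ and proves (10).

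**Step 3: thinning.** Let $F$ be the sum of the $k$ one-edge marginals of $g$. It is the convolution of $\pi'^\flat$ with an approximate identity, so $\|F-f\|_1\le2\delta$ for large $M$. Choose $f_0>0$ with $\nu(f<f_0)\le\delta$, and put
$$\chi=\min(1,f/F)\,\mathbf 1\{f\ge f_0\}.$$
Replace $g$ by $g\prod_a\chi(z_a)$. The lost mass is at most $\int(1-\chi)F\le3\delta$.

Now the one-edge marginals sum to at most $f$, and $g$ vanishes unless $f\ge f_0$ in every coordinate. The bound (10) still holds, and $k\int g\ge1-5k\delta$.

**Step 4: a fractional matching.** Give every injection $\iota:E(H)\to[M]$ the weight
$$w(\iota)=M^{1-k}\,\frac{g\big((z_{\iota(a)})_a\big)}{\prod_af(z_{\iota(a)})}.$$
Adding the weights of injections with the same image defines a weighted $k$-uniform hypergraph on $[M]$. Its expected total weight is $(1-o(1))M\int g$. Let $\Lambda_i$ be the weight at vertex $i$, and $\Lambda_{ii'}$ the weight at a pair. By Step 3, $\mathbb E[\Lambda_i\mid z_i]\le1$.

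Let $Y$ be the sum of $w(\iota)w(\iota')$ over ordered pairs whose images share at least two requests, including $\iota=\iota'$. Consider an overlap pattern that identifies edge sets $A$ and $A'$ of size $e\ge2$. It occurs for at most $M^{2k-e}$ pairs. By (10) and (6), it contributes to $\mathbb EY$ at most
$$M^{2-e}\int\frac{g_A\,g_{A'}}{\prod_{a\in A}f(z_a)}\le CM^{2-e}\varepsilon^{-(e-1)/\alpha(H)}\le\frac{CM}K.$$
There are finitely many patterns, so $\mathbb EY\le CM/K$.

Two injections sharing only $i$ have independent weights given $z_i$. Hence $\sum_i\mathbb E\operatorname{Var}(\Lambda_i\mid z_i)\le k\,\mathbb EY$, and Cauchy–Schwarz gives
$$\sum_i\mathbb E(\Lambda_i-1)_+\le\sqrt{kM\,\mathbb EY}.$$
Also $\sum_{i<i'}\Lambda_{ii'}^2\le k^2Y$.

Take $\kappa$ from Kahn's theorem. Delete all hyperedges containing a pair with $\Lambda_{ii'}>\kappa$, which removes weight at most $k^2Y/\kappa$. Then scale down the weights at each overloaded vertex in turn, which removes at most $\sum_i(\Lambda_i-1)_+$. Choose $K$ so large that the expected total loss is at most $\delta M/k$.

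Kahn's theorem now gives a matching that covers at least $(1-8k\delta)M$ requests in expectation. The maximum number of requests covered by disjoint $k$-sets admitting trips of waste at most $C\varepsilon$ changes by at most $k$ when one request changes. Taking $\delta=\zeta/(16k)$ and applying the bounded differences inequality completes the proof. $\square$

*Proof of Theorem 2.3.* Parts 2 and 3 are Lemma A.6. It remains to prove part 1.

Let $p>p_{j+1}$. If $\mathbb E\Delta_M(p)=o(M^{1-\alpha_j})$ along a subsequence, then Proposition A.5 with $\varphi=0$ gives $p\le p_{j+1}$. This contradiction proves the lower bound.

Let $p<p_j$, and choose a feasible family $(\pi_H)$ in (4) of value greater than $p$. Independently give each request $z_i$ at most one label, choosing $H$ with probability $(d\pi_H^\flat/d\nu)(z_i)$. Given the labels, the requests labelled $H$ are independent with law proportional to $\pi_H^\flat$. Their number is binomial with mean $M\pi_H^\flat(\mathcal X^2)$.

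Apply Lemma A.8 to each class of positive mass, with $\zeta$ small. Except with exponentially small probability, this serves at least $pM$ requests with total waste $O(M^{1-\alpha_j})$. On the exceptional event, single-request trips have total waste at most $qM$. Taking expectations proves the upper bound. $\square$
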